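# Sharp Laws of Oversearching for Depth-Bounded Decision Trees Built from Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete search under the wrapper model returns the feature subset whose greedy decision tree has the lowest error on a search set. The competing trees come from one sample and share features and nodes. We ask how many independent trials they are worth. We answer asymptotically for $N$ independent uniform binary features and a class that is pure noise. Trees have depth $d$, with $N^{1+\alpha}\le 2^d\le N^{O(1)}$ for a fixed $\alpha>0$, and at least $N^\alpha$ building instances per leaf on average. To first order, complete search overfits as much as the best of $2^N$ independent random guessers. On $m\ge N$ search instances its error is $H^{-1}(1-N/m)+o(1)$, where $H$ is the binary entropy, and replacing any fixed fraction of those instances yields an uncorrelated best subset. For $m\gg N$ and a proportional building set, we find the sharp threshold below which complete search loses a weak signal carried by a bounded number of features. Heuristic search behaves differently. For every $\varepsilon>0$, if the tree and sample sizes are large enough polynomials in $N$, sequential backward elimination overfits at most $\varepsilon$ times as much as complete search.

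**Keywords:** Feature Selection, Decision Trees, Wrapper Models, Oversearching, Stability

## 1. Introduction

The wrapper model (Kohavi and John, 1997) divides the training data into a building set and a search set. A decision tree $DT(S)$ is grown on the former from each candidate subset $S$ of the $N$ features, and its error $err(DT(S))$ is measured on the latter. A *best feature subset* attains the minimum error $err_{bst}$, and a *$\delta$-acceptable* one comes within $\delta$ of it.

Ruggieri (2019) made such subsets computable for dozens of features, and found experimentally that they overfit and are unstable. On the Sonar dataset, for instance, the best subsets have 2.12% search error and 26.40% cross-validation error, and their correlation across folds is 0.03. Sequential backward elimination (**SBE**) has 14.28% search error and about the same cross-validation error.

These findings raise a question about the search space itself: *how many independent trials are the trees $DT(S)$ worth?* Counting distinct trees gives only an upper bound. All the trees fit the same labels, and two random subsets even select the same root with probability about $1/3$. We answer the question for independent binary features and a class that is pure noise, so that every apparent gain is overfitting. Trees are bounded in depth, with polynomially more leaves than features and polynomially many instances per leaf (Assumptions 1–3). All results are asymptotic in $N$, and $m$ denotes the size of the search set.

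*Our first contribution* is a description of the Fourier spectrum of greedy trees in this model (Theorem 9). It implies that any two subsets differing in a fixed fraction of the $N$ features, however small, yield asymptotically uncorrelated classifiers.

*Our second contribution* consists of three sharp laws for complete search.

- The best estimated error is, to first order, that of $2^N$ independent random guessers (Theorem 12).
- For $m\ge N$, replacing 1% of the search set makes the new best subset uncorrelated with the old one, even if the building set is unchanged (Theorem 13).
- Suppose that $m\gg N$, that the two samples have proportional sizes, and that the class has correlation $\kappa\sqrt{2N\ln2/m}$ with a function of boundedly many features. Complete search recovers the function if $\kappa>1$ and loses it if $\kappa<1$. A search confined to small subsets recovers it for every $\kappa>0$ (Theorem 14).

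*Our third contribution* separates complete from heuristic search when $m\ge2^{90d}$. For every $\varepsilon>0$ there is $c>0$ such that $2^{cd}$ adaptive evaluations obtain at most an $\varepsilon$ fraction of the overfitting of complete search (Theorem 16). This covers **SBE** once $d$ is a large enough multiple of $\log N$. The bound has the right form, since $2^{5d}+1$ evaluations and unlimited computation obtain almost all of it (Proposition 18).

Section 2 discusses earlier work. Section 3 sets up the model, and Section 4 analyzes the structure of the trees. Sections 5 and 6 treat complete and heuristic search respectively. A local limit lemma is proved in Appendix A.

## 2. Related Work

Quinlan and Cameron-Jones (1995) observed that searching more can produce worse classifiers, and Jensen and Cohen (2000) explained the effect through multiple comparisons. For feature selection, experimental evidence is given by Reunanen (2003) and Ruggieri (2019). The latter also measures instability, using the Pearson coefficient proposed by Nogueira and Brown (2016).

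The closest theoretical work is by Ng (1998). He bounds the generalization error of exact wrapper search for a general learner, with a term of order $\sqrt{N/m}$ for overfitting the search set. He also proposes a method whose sample complexity is logarithmic in the number of irrelevant features. We prove that standard tree learners attain the union bound behind that term, including its constant. This depends on the learner. When correlations between candidates decrease linearly with Hamming distance, as in the hypercube model of Biau (2026), the normalized maximum is $\sqrt{2N/\pi}$. For trees we obtain $\sqrt{2N\ln2}$. Mania et al. (2019) show that similarity among models can limit overfitting. In our setting it gives complete search no protection to first order.

In adaptive data analysis, $Q\le m$ evaluations of arbitrary classifiers can produce a bias of order $\sqrt{Q/m}$ (Dwork et al., 2015; Blum and Hardt, 2015; Feldman et al., 2019). **SBE** may use order $N^2$ evaluations, so bounds of this kind cannot separate it from complete search. Theorem 16 does so with exact, unperturbed error estimates.

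Several tools are borrowed. The comparison with independent guessers is the random energy model of Derrida (1981), and sensitivity of an optimizer to resampling is known as chaos (Chatterjee, 2014). Combining a second moment bound with concentration follows Frieze (1990). For the Fourier expansion of decision trees, see Kushilevitz and Mansour (1993). The random series in Lemma 7 goes back to Wintner (1935). Appendix A follows the Fourier inversion scheme of Kuperberg et al. (2017).

## 3. Decision Trees Built from Noise

### 3.1. Notation and Assumptions

Let $F$ be the set of $N$ features. An instance is a pair $(x,y)\in\{\pm1\}^F\times\{\pm1\}$. A *cell* $C$ is a subcube of $\{\pm1\}^F$ obtained by fixing a set $P(C)$ of at most $d$ features. Its *depth* is $|P(C)|$. There are at most $(3N)^d$ cells. We identify a tree node with its cell.

**Assumption 1** *The $n$ building instances and the $m$ search instances are independent and uniformly distributed.*

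**Assumption 2** *A node $C$ of $DT(S)$ is a leaf if it has depth $d$ or if $S\subseteq P(C)$. A leaf predicts its majority class, with $+1$ in a tie. Any other node splits on a feature of $S\setminus P(C)$ maximizing a fixed quality measure: Information Gain, Gini gain, or plain Gain Ratio. Trivial splits have quality zero. Ties are broken by a uniformly random order of $F$, drawn independently for each cell and shared by all $S$.*

**Assumption 3** *For a fixed $\alpha\in(0,1]$, as $N\to\infty$,*
$$N^{1+\alpha}\le2^d\le N^{O(1)},\qquad n\ge N^\alpha2^d,\qquad m\to\infty .$$

These assumptions hold throughout, except that Theorem 14 adds a signal. In particular, $d=\Theta(\log N)$. We write $h_S$ for the classifier computed by $DT(S)$, and $\langle g,h\rangle=\mathbb E[g(x)h(x)]$ for uniform $x$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Fix any sequence $\nu\to0$ with $\nu\ge N^{-\alpha/4}$. The building set is *balanced* if every cell of depth $j$ contains $(1\pm\nu)n2^{-j-1}$ instances of each class. By Chernoff's bound, this fails with probability at most $4(3N)^de^{-N^{\alpha/2}/6}=o(1)$.

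A statement holds *overwhelmingly* if the probability that it fails while the building set is balanced is $e^{-\omega(N)}$. Such a statement holds w.h.p. In Sections 3 and 4, $\varepsilon,\gamma,\eta\in(0,1)$ are arbitrary constants, and a set of features is *large* if it has at least $\varepsilon N$ elements.

The following lemma lets us treat all subsets at once.

**Lemma 4** *For each of at most $4^N$ indices and each cell $C$, consider an event determined by the building instances in $C$ and the tie-breaking orders of cells contained in $C$. Suppose that its probability, given which instances fall in $C$, is uniformly $e^{-\Omega(d^3)}$. Overwhelmingly, there is no index whose event occurs in $N$ pairwise disjoint cells.*

**Proof** Fix an index and $N$ disjoint cells. Given which instances fall in each cell, the events are independent. A union bound gives $4^N(3N)^{dN}e^{-\Omega(d^3N)}=e^{-\omega(N)}$. ■

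### 3.2. On the Quality of Splits

Let $n_C$ and $\mu_C$ be the number and the mean class of the building instances in $C$. For $a\notin P(C)$, define
$$z(C,a)=n_C^{-1/2}\sum_{i:\,x_i\in C}(y_i-\mu_C)\,x_{i,a},$$
with value zero if $n_C=0$. Given the instances' membership in $C$ and their classes, the $z(C,a)$ are independent weighted sums of random signs, with variance $1-\mu_C^2\le1$.

If splitting on $a$ produces children of sizes $n_\pm$, their mean classes are $\mu_\pm=\mu_C\pm z(C,a)\sqrt{n_C}/(2n_\pm)$. On a balanced building set, $n_\pm=(1+o(1))n_C/2$ and all mean classes are $o(1)$. Expand the impurity to second order around $\mu_C$. The linear terms cancel, and uniformly in $C$ and $a$ we get
$$\mu_\pm-\mu_C=\pm(1+o(1))\frac{z(C,a)}{\sqrt{n_C}},\qquad \text{quality}=(c_*+o(1))\frac{z(C,a)^2}{n_C}.\tag{1}$$
Here $c_*>0$ depends only on the measure. For Gain Ratio we also use that the split information tends to one bit.

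A *prefix* is a set of positions of depth less than $d$ in a binary tree, closed under taking parents. Each position $v$ carries a feature $a_v$, and no feature is repeated along a path. There are at most $4^k$ shapes with $k$ positions. Write $z_v=z(v,a_v)$.

Part (c) below says that no sizeable prefix of a greedy tree has a short description.

**Lemma 5** *Let $\mathcal T_k$ be families of prefixes with $k$ nodes, fixed in advance, with $|\mathcal T_k|\le N^{(1-\eta)k}$. Overwhelmingly, for every large $S$:*

*(a) at most $Nd$ decision nodes of $DT(S)$ have $z_v^2<2(1-\gamma)\ln N$;*

*(b) at most $\gamma2^d$ of them have $z_v^2>2(1+\gamma)\ln N$;*

*(c) $DT(S)$ has no prefix in $\mathcal T_k$ with $k\ge Nd^2$.*

**Proof** (a) We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). It states that a sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, exceeds $t\sigma$ with probability at least $e^{-(1+o(1))t^2/2}$, provided $t\to\infty$ and $tb/\sigma\to0$.

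Call $C$ *weak* for $S$ if $n_C\ge N^\alpha/2$, $|\mu_C|\le\nu$, and $z(C,a)^2<2(1-\gamma/2)\ln N$ for all $a\in S\setminus P(C)$. Given the first two conditions, each feature independently violates the third with probability at least $N^{-1+\gamma/4}$. So $C$ is weak with probability at most $\exp(-(\varepsilon N-d)N^{-1+\gamma/4})$. By Lemma 4, each level of $DT(S)$ has fewer than $N$ weak nodes. At every other node, (1) gives $z_v^2\ge2(1-\gamma)\ln N$.

For the other parts, fix a prefix with $k$ nodes. Reveal all classes. Then visit the nodes, parents first, revealing at $v$ the values of $a_v$ on the instances in $v$. These values are still unrevealed, because nodes with the same feature have disjoint cells. Hence each $z_v$ is conditionally sub-Gaussian with variance proxy 1, and $\mathbb E[e^{\theta z_v^2/2}\mid\text{past}]\le(1-\theta)^{-1/2}$ for $0<\theta<1$. Taking $\theta=1-1/\ln N$ gives, for each constant $b>0$,
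$$\Pr\Big(\sum_vz_v^2\ge2bk\ln N\Big)\le N^{-bk+o(k)}.\tag{2}$$

(b) Let $k=2^d-1$. By (2), overwhelmingly none of the at most $N^k$ complete prefixes reaches $b=1+\gamma^2/4$. If (a) holds with $\gamma^2/4$ in place of $\gamma$ and (b) fails, then
$$\frac{\sum_vz_v^2}{2\ln N}\ge(k-Nd)(1-\gamma^2/4)+\gamma^2k .$$
This is a contradiction, since $Nd=o(k)$.

(c) By (a) with $\gamma=\eta/4$, every prefix of $DT(S)$ with $k\ge Nd^2$ nodes reaches $b=1-\eta/2$. By (2), some member of $\mathcal T_k$ does so with probability at most $N^{-\eta k/2+o(k)}$. Sum over $k$. ■

## 4. Distant Subsets Yield Uncorrelated Trees

We establish three properties of $DT(S)$. Its paths meet every large subset of $S$, its predictions are decided near the leaves, and its bottom subtrees can be recognized from their features. We then translate them into a statement about Fourier coefficients.

### 4.1. On Paths and Leaves

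**Lemma 6** *There is $c=c(\varepsilon,\alpha)>0$ such that, overwhelmingly, for every $S$ and every large $D\subseteq S$, at most a $2^{-cd}$ fraction of the leaves $\ell$ of $DT(S)$ have $P(\ell)\cap D=\emptyset$.*

**Proof** Let $r=\lceil\sqrt d\,\rceil$, so that $2^r=N^{o(1)}$. From a cell $C$ of depth at most $d-r$, grow the greedy tree on $S$ breadth-first for $r$ levels. Do not continue below nodes that split on a feature of $D$. Suppose that $p$ distinct features are met, $p'$ of them in $D$. Call $C$ *unlucky* for $(S,D)$ if $p'<\varepsilon p/4-d^3$.

The distribution inside $C$ is invariant under permutations of $S\setminus P(C)$. So each new feature is conditionally uniform among the unseen ones, and it belongs to $D$ with probability at least $(\varepsilon N-d-2^r)/N\ge\varepsilon/2$. By Chernoff's bound, $C$ is unlucky with probability at most $\sum_{p>d^3}e^{-\varepsilon p/16}$. By Lemma 4, we may assume that each level of $DT(S)$ has fewer than $N$ unlucky nodes.

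Call a node *free* if no proper ancestor splits on a feature of $D$. Let $k_i$ count the free nodes of depth at most $i$, and let $b_i$ count those among them that split on a feature of $D$. For $i<d$ these nodes form a prefix, and
$$k_{i+1}=1+2(k_i-b_i)\le3k_i .$$
Put $j=i-r+1\ge 0$ and $g=2-\varepsilon/5$. We claim that
$$k_i\ge N^{1+\alpha/2}\ \text{ and }\ k_i\ge d^4k_j\quad\Longrightarrow\quad k_{i+1}\le gk_i.\tag{3}$$

Call a node of this prefix a *repeat* if an earlier node in the same subtree rooted at depth $j$ has the same feature. A repeat can be described by a pointer with at most $2^r$ values. So at most $d\,4^k(2^r+1)^kN^{k/2}\le N^{3k/4}$ such prefixes with $k$ nodes have $k/2$ or more repeats. By Lemma 5(c), ours has fewer than $k_i/2$.

Summing $p$ over the free nodes of depth $j$ that are not unlucky therefore gives at least $k_i/2-k_j-N2^r$. Consequently
$$b_i\ge\frac\varepsilon4\Big(\frac{k_i}2-k_j-N2^r\Big)-d^3k_j=\Big(\frac\varepsilon8-o(1)\Big)k_i,$$
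which proves (3).

Let $j_0=\lceil(1+\alpha/2)\log_2N\rceil+1$. We show by induction that $k_i\le2^{j_0+1}g^{\,i-j_0}$. For $i\le j_0$ this follows from $k_i\le2^{i+1}$. For the step from $i\ge j_0$ there are three cases.

- If the first premise of (3) fails, then $k_{i+1}\le3N^{1+\alpha/2}\le2^{j_0+1}$.
- If the second fails, then $k_{i+1}\le3d^4k_{i+1-r}\le g^rk_{i+1-r}$.
- Otherwise (3) applies.

Thus the fraction of free leaves is at most $2(g/2)^{d-j_0}$. Finally, $d-j_0\ge\alpha d/(2+2\alpha)-2$. ■

**Lemma 7** *There is a constant $s=s(\eta)$ such that, overwhelmingly, for every large $S$, the average of $\mathbb E[h_S\mid u]^2$ over the nodes $u$ of depth $d-s$ is at most $\eta$.*

**Proof** Put $W=2^{d-s}$ and $B=2^{s/2}$. Fix a complete tree of depth $d-s$ and condition on all feature values. By Hoeffding's inequality, each of its $W$ leaves independently has $n_u\mu_u^2>2B\ln N$ with probability at most $2N^{-B}$. There are at most $N^W$ such trees. So the probability that one of them has $2W/B$ such leaves is at most $N^W4^WN^{-2W}=e^{-\omega(N)}$.

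In $DT(S)$, discard these nodes $u$. Also discard those whose subtree contains an exception to Lemma 5(a) or (b). The discarded fraction is at most $2^{1-s/2}+\gamma2^{s+1}$.

Let $\sigma=\sqrt{2^{d+1}\ln N/n}$. A remaining node has $|\mu_u|\le2\sigma2^{-s/4}$. By (1), a split at depth $d-i$ in its subtree changes the mean class by $(1\pm2\gamma)\sigma2^{-i/2}$, upward in one child and downward in the other.

Follow a uniformly random path from $u$ to a leaf $\ell$. The directions $\epsilon_1,\dots,\epsilon_s$ of these changes are independent uniform signs. Extend them to an infinite sequence, and let $X=\sum_{i\ge1}\epsilon_i2^{-i/2}$. Then
$$|\mu_\ell/\sigma-X|\le\Delta:=5\gamma+5\cdot2^{-s/4}.$$
The variable $X$ is symmetric. Its even-indexed terms sum to a uniform variable on $[-1,1]$, so its density is at most $1/2$. The leaf predicts the sign of $X$ whenever $|X|>\Delta$. Hence $|\mathbb E[h_S\mid u]|\le\Pr(|X|\le\Delta)\le\Delta$.

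The average is therefore at most $\Delta^2+2^{1-s/2}+\gamma2^{s+1}$. Choose $s$ large and then $\gamma$ small. ■

Fix a constant integer $q$ with $N^{q/2-1}\ge2^d$. Call a node $u$ *tangled* if either of the following holds:

1. two decision nodes of its subtree have the same feature;
2. some leaf outside its subtree has on its path at least $q$ of the features used in that subtree.

**Lemma 8** *Let $T$ be a constant. Overwhelmingly, for every large $S$, at most an $\eta$ fraction of the nodes of depth $d-T$ of $DT(S)$ are tangled.*

**Proof** Let $k=2^d-1$ and $W=2^{d-T}$. We count complete prefixes with $W_1$ tangled nodes of the first kind and $W_2$ others of the second kind, where $W_1+W_2\ge\eta W$.

A witness of the first kind is a pair of nodes with equal features, with at most $4^T$ choices. A witness of the second kind is a leaf and $q$ such pairs, with at most $2^d(2^Td)^q$ choices. So the tangled nodes and their witnesses can be chosen in $N^{o(W)}2^{dW_2}$ ways.

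The pairs form a graph on the $k$ nodes. Since the subtrees are disjoint, it has at least $2W_1+qW_2$ non-isolated vertices. It therefore has at most $k-W_1-qW_2/2$ components, and each component carries a single feature. By the choice of $q$, the total count is at most $N^{k-\eta W+o(W)}$. Since $W\ge2^{-T}k$, Lemma 5(c) applies. ■

### 4.2. On the Fourier Spectrum

For $A\subseteq F$, let $\chi_A(x)=\prod_{a\in A}x_a$ and $\hat h(A)=\langle h,\chi_A\rangle$. Let $supp(S)$ be the family of sets contained in $P(\ell)$ for some leaf $\ell$ of $DT(S)$. It has at most $4^d$ members. The coefficients $\hat h_S(A)$ vanish outside it, and their squares sum to 1.

**Theorem 9** *There are constants $c_0=c_0(\varepsilon,\alpha)>0$ and $K$ such that, overwhelmingly, every large $S$ satisfies:*

*(i) for every large $D\subseteq S$, at most $2^{(2-c_0)d}$ members of $supp(S)$ are disjoint from $D$;*

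*(ii) for every family $\mathcal A$ of feature sets, $\sum_{A\in\mathcal A}\hat h_S(A)^2\le\eta+K|\mathcal A|4^{-d}$.*

**Proof** (i) The number in question is at most $\sum_\ell2^{d-|P(\ell)\cap D|}$. This equals $4^d$ times the expected fraction of leaves whose path avoids a uniformly random subset $D'$ of $D$. We have $|D'|\ge\varepsilon N/3$ except with probability $e^{-\Omega(N)}$. Apply Lemma 6 with $\varepsilon/3$.

(ii) Write $h=h_S$. Take $s$ from Lemma 7, and choose a constant $T$ with $\Pr(\mathrm{Bin}(T-s,1/2)\ge q)\ge1-\eta$. For a decision node $v$ of depth $j$, put
$$\psi_v=x_{a_v}1_v,\qquad w_v=2^j\langle h,\psi_v\rangle^2 .$$
Together with the constant function, the $\psi_v$ form an orthogonal basis of the functions that are constant on leaves. The squared norm of the component of $h$ along $\psi_v$ is $w_v$.

By Lemma 7, the nodes of depth at least $d-s$ have total weight at least $1-\eta$. The subtree of a node of depth $d-T$ has weight at most $2^{T-d}$. Call $v$ *good* if it has depth at least $d-s$ and its ancestor $u$ of depth $d-T$ is not tangled. By Lemma 8, good nodes have total weight at least $1-2\eta$.

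Let $v$ be good, of depth $j$. Consider the sets $A\cup\{a_v\}$, where $A\subseteq P(v)$ contains at least $q$ features of $P(v)\setminus P(u)$. There are at least $(1-\eta)2^j$ of them.

Any leaf whose path contains such a set lies below $u$, because $u$ is not tangled. It then lies below $v$, because $a_v\notin P(u)$ and $a_v$ occurs only once in the subtree of $u$. Other leaves contribute zero to the Fourier coefficient, and $\chi_A$ is constant on $v$. Therefore
$$|\hat h(A\cup\{a_v\})|=|\langle h,\psi_v\rangle|\le2^{s-d}.$$

Different good nodes give different sets. Indeed, two nodes giving the same set would have a common descendant, so one would lie strictly below the other. The feature of the lower node belongs to its own sets and to none of the upper node's.

Thus coefficients of magnitude at most $2^{s-d}$ have squares summing to at least $(1-\eta)(1-2\eta)\ge1-3\eta$. This proves (ii) with $K=4^s$, after replacing $\eta$ by $\eta/3$. ■

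**Corollary 10** *Overwhelmingly, $|\langle h_S,g\rangle|\le\eta$ for every $S$ and every $\pm1$-valued function $g$ that ignores at least $\varepsilon N$ features of $S$. In particular, $|\langle h_S,h_{S'}\rangle|\le\eta$ whenever $|S\triangle S'|\ge2\varepsilon N$.*

**Proof** Let $D\subseteq S$ be the ignored features. By Cauchy–Schwarz, $\langle h_S,g\rangle^2\le\sum_{A\cap D=\emptyset}\hat h_S(A)^2$. Theorem 9, applied with $\eta^2/2$, bounds this by $\eta^2/2+K2^{-c_0d}$. For the last claim, one of $S\setminus S'$ and $S'\setminus S$ is large. ■

## 5. Overfitting and Instability of Complete Search

Define the *advantage* of a subset on the search set by
$$adv(S)=1-2\,err(DT(S))=\frac1m\sum_{i=1}^my_ih_S(x_i).$$
Let $I(t)=\frac12[(1+t)\ln(1+t)+(1-t)\ln(1-t)]$. On $[0,1]$, the ratio $I(t)/t^2$ increases continuously from $1/2$ to $\ln2$. Put $L=\min(N,m)$, and define $t^*\in(0,1]$ by
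$$mI(t^*)=L\ln2 .$$
Then $t^*=\Theta(\sqrt{L/m})$. To first order, $t^*$ is the best advantage among $2^N$ independent random guessers.

Let $\xi,\xi'$ be $\pm1$-valued, with means $b,b'$ and $\mathbb E\xi\xi'=\rho$. For $0<t<1$ and $\lambda=\operatorname{artanh}t$, the identity $e^{\lambda\xi}=(1+t\xi)\cosh\lambda$ gives
$$\mathbb Ee^{\lambda(\xi-t)}=e^{-I(t)}(1+bt),\qquad \mathbb Ee^{\lambda(\xi+\xi'-2t)}=e^{-2I(t)}\big(1+(b+b')t+\rho t^2\big).\tag{4}$$

### 5.1. On the Best Estimated Error

**Lemma 11** *Fix classifiers $h_S$ indexed by a family $\mathcal S$ of at least $2^{N-1}$ subsets. Let the search instances be i.i.d., with $x$ uniform. Suppose that, uniformly over $\mathcal S$:*

- *$\mathbb E[yh_S(x)]=o(\sqrt{L/m})$;*
- *for every fixed $\varepsilon>0$, $\langle h_S,h_{S'}\rangle=o(1)$ when $|S\triangle S'|\ge\varepsilon N$.*

*Then $\max_{S\in\mathcal S}adv(S)=(1+o(1))t^*$ w.h.p.*

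**Proof** Fix a small $\varepsilon>0$. For the upper bound, let $t=(1+\varepsilon)t^*$. We may assume $t<1$, which forces $L=N$. By (4), $\Pr(adv(S)\ge t)\le2^{-(1+\varepsilon)N+o(N)}$, and a union bound suffices.

For the lower bound, greedily choose a subfamily of at least $2^{(1-\varepsilon)N}$ sets with pairwise distances $\Omega(N)$. Define $t$ by $mI(t)=(1-2\varepsilon)L\ln2$. Then $t\ge\sqrt{1-2\varepsilon}\,t^*$. Also $t$ is bounded away from 1, so $\lambda\sqrt m=O(\sqrt L)$. Let $E_S$ be the event $|adv(S)-t|\le2/\sqrt m$.

If the variables $\xi_i=y_ih_S(x_i)$ had mean $t$, Chebyshev's inequality would give $E_S$ probability at least $3/4$. Let $b$ be their actual mean. On $E_S$, the likelihood ratio is
$$\prod_i\frac{1+b\xi_i}{1+t\xi_i}=e^{-mI(t)+o(L)}.$$
Hence $\Pr(E_S)\ge e^{-mI(t)+o(L)}$. For distinct members of the subfamily, (4) gives $\Pr(E_S\cap E_{S'})\le e^{-2mI(t)+o(L)}$. The expected number of events that occur tends to infinity. By the second moment inequality, at least one occurs with probability at least $e^{-o(L)}$.

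Changing one search instance changes the maximum advantage by at most $2/m$. By the bounded differences inequality, the maximum departs from its mean by $u/\sqrt m$ with probability at most $2e^{-u^2/2}$. So its mean is at least $t-o(\sqrt{L/m})$, and the same bound holds w.h.p. for the maximum itself. Let $\varepsilon\to0$. ■

**Theorem 12** *Under Assumptions 1–3, $1-2\,err_{bst}=(1+o(1))t^*$ w.h.p. In particular, with $H^{-1}$ taking values in $[0,1/2]$:*

- *if $m\le N$, then $err_{bst}=o(1)$;*
- *if $m\ge N$, then $err_{bst}=H^{-1}(1-N/m)+o(1)$;*
- *if $m/N\to\infty$, then $err_{bst}=\frac12-(1+o(1))\sqrt{N\ln2/(2m)}$.*

**Proof** Condition on the trees. Under Assumption 1, $\mathbb E[yh_S(x)]=0$, and Corollary 10 supplies the other hypothesis of Lemma 11. The three cases follow from $I(t)=(1-H(\frac{1-t}2))\ln2$ and from $I(t)\sim t^2/2$ as $t\to0$. ■

**Example 1** *With one search instance per feature, the best estimated error tends to 0. With two it tends to about 11.0%, and with ten to about 31.6%. The generalization error is always 50%.*

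The trees must be large for this law to hold. Removing unused features does not change a greedy tree (Ruggieri, 2019, Lemma 6). If $2^d=o(N)$, there are therefore only $2^{o(N)}$ distinct trees, and Hoeffding's inequality bounds the best advantage by $o(\sqrt{N/m})$.

### 5.2. On Stability

Consider two runs of complete search. Their search sets share $(1-\theta)m$ instances, and the remaining instances are independent. The two building sets, with their tie-breaking orders, are jointly independent of the search sets. They may depend on each other in any way, and in particular they may coincide.

**Theorem 13** *Suppose that both runs satisfy Assumptions 1–3. Let $m\ge N$, let $\theta\in(0,1]$ be fixed, and let $\delta=o(t^*)$. W.h.p., for all $\delta$-acceptable subsets $S$ of the first run and $S'$ of the second, each of*
$$S\cap S',\qquad S\setminus S',\qquad S'\setminus S,\qquad F\setminus(S\cup S')$$
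*has $(1/4+o(1))N$ elements. Hence the Pearson correlation of $S$ and $S'$ tends to zero.*

**Proof** By Theorem 12, there is a sequence $t=(1-o(1))t^*$, with $t<1$, such that w.h.p. all these subsets have advantage at least $t$ in their own run. We have $mI(t)=(1-o(1))N\ln2$ and $(1-o(1))N\le mt^2\le2N$. Condition on the trees of both runs. Call a pair $(S,S')$ *successful* if both advantages are at least $t$.

Fix $\varepsilon\in(0,1/4)$ with $H(\varepsilon)\ln2<\theta/4$. First consider pairs with $|S\triangle S'|<\varepsilon N$. Apply Chernoff's method with parameter $\lambda/2$ to $m$ times the sum of the two advantages. A shared instance contributes a factor at most $\cosh\lambda$, by Cauchy–Schwarz. Each of the $2\theta m$ other instances contributes $\cosh(\lambda/2)$. Since
$$\frac{\cosh^2(\lambda/2)}{\cosh\lambda}=\frac{1+\sqrt{1-t^2}}2\le1-\frac{t^2}4,$$
the pair is successful with probability at most $2^{-N}e^{-\theta N/4+o(N)}$. There are at most $2^{N+H(\varepsilon)N}$ such pairs, so w.h.p. none is successful.

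For every other pair, the two classifiers have correlation $o(1)$. This follows from the first claim of Corollary 10, applied in whichever run has at least $\varepsilon N/2$ features missing from the other subset. By (4), the pair is successful with probability at most $4^{-N}e^{o(N)}$.

By Hoeffding's inequality, at most $8\cdot4^Ne^{-2\varepsilon^2N}$ pairs have one of the four sizes outside $(1/4\pm\varepsilon)N$. So w.h.p. none of these is successful either. Let $\varepsilon\to0$. ■

### 5.3. On Generalization Errors

On pure noise all classifiers generalize equally. To see whether oversearching does harm, we add a signal. Let $f:\{\pm1\}^F\to\{\pm1\}$ depend on a set $J$ of $O(1)$ features. Instances remain independent with $x$ uniform, but $y=f(x)$ with probability $(1+\beta)/2$, independently of $x$.

A classifier $h$ then has generalization error $\frac12-\frac\beta2\langle h,f\rangle$. Thus $\langle h,f\rangle$ is the fraction it obtains of the Bayes classifier's gain over guessing.

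**Theorem 14** *In this model, suppose that Assumptions 2 and 3 hold, $m/N\to\infty$, $n=\Theta(m)$, and $\beta=\kappa\sqrt{2N\ln2/m}$ for a fixed $\kappa>0$. W.h.p.:*

*(a) if $\kappa<1$, every best feature subset has $\langle h_S,f\rangle=o(1)$;*

*(b) if $\kappa>1$, every best feature subset has $\langle h_S,f\rangle=1-o(1)$;*

*(c) for every $\kappa>0$ and any given size limit $k$ with $|J|\le k=o(N)$, every subset minimizing the estimated error among those of size at most $k$ has $\langle h_S,f\rangle=1-o(1)$.*

**Proof** With $\nu=2\beta+2N^{-\alpha/4}$, the building set is still balanced w.h.p. Its likelihood ratio with respect to pure noise has second moment $(1+\beta^2)^n=e^{O(N)}$. By Cauchy–Schwarz, events of probability $e^{-\omega(N)}$ under pure noise remain negligible. So Corollary 10 holds w.h.p.

Choose $\varepsilon_N\to0$ slowly enough that $\langle h_S,f\rangle=o(1)$ for all $S$ with $|S|\ge\varepsilon_NN$. By Lemma 11, the best advantage among these subsets is $(1+o(1))t^*$. Note that $\beta=(\kappa+o(1))t^*$.

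There are only $2^{o(N)}$ subsets of size at most $\max(k,\varepsilon_NN)$. Hoeffding's inequality gives, simultaneously for all of them,
$$adv(S)=\beta\langle h_S,f\rangle+o(t^*).$$
Moreover $h_J=f$ w.h.p., because each leaf of $DT(J)$ receives $\Theta(n)$ instances and $n\beta^2\to\infty$. So the best small subset has advantage $(\kappa+o(1))t^*$ and correlation $1-o(1)$ with $f$. This proves (c). Comparing the two maxima proves (a) and (b). ■

## 6. Comparison with Heuristic Search

We return to pure noise. A *search procedure* may know all the trees, use randomness, and compute without limit. It accesses the search set only through *evaluations*, in which it names a subset $S$ and receives $err(DT(S))$ exactly. It returns one of the subsets it has evaluated. Backward elimination, forward selection, genetic search and simulated annealing all have this form.

Regard $y$ as one more coordinate of an instance $w=(x,y)$. For each nonempty set $B$ of coordinates, let $X_B=\sum_{i\le m}\chi_B(w_i)$, summing over the search set. Then
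$$m\cdot adv(S)=\sum_{A\in supp(S)}\hat h_S(A)\,X_{A\cup\{y\}}.\tag{5}$$

Exact answers could leak information through their low-order digits, so an ordinary central limit theorem is not enough. Let $U_B$ be independent and uniform on $[0,2^{|B|})$, and put $Y_B=(X_B+U_B)/\sqrt m$. Call a family of nonempty sets *closed* if it contains every nonempty subset of each of its members. The next lemma is proved in Appendix A.

**Lemma 15** *(a) There is a decoding rule that recovers $X_B$ from $(Y_E)_{\emptyset\ne E\subseteq B}$. On any real input, its output is within $2^{|B|}$ of $\sqrt m\,Y_B$.*

*(b) Let $\mathcal D$ be a closed family of $M$ sets, with $M\to\infty$ and $m\ge M^{30}$. On $[-M,M]^{\mathcal D}$, the density of $(Y_B)_{B\in\mathcal D}$ is $1+o(1)$ times the standard Gaussian density, uniformly in the point and in $\mathcal D$.*

**Theorem 16** *For every $\varepsilon_0>0$ there is $c=c(\varepsilon_0,\alpha)>0$ with the following property. Under Assumptions 1–3, if $m\ge2^{90d}$, every search procedure making at most $2^{cd}$ evaluations returns w.h.p. a subset with $adv(S)\le\varepsilon_0\sqrt{N/m}$.*

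**Proof** Choose $\varepsilon\in(0,1/4)$ with $2\sqrt\varepsilon+\sqrt{2H(2\varepsilon)}<\varepsilon_0$. Apply Theorem 9 with $\eta=\varepsilon$, and put $c=\min(c_0,1)/2$. Fix trees satisfying that theorem, and fix the procedure's random choices. Let $S_1,\dots,S_Q$ be the evaluated subsets, where $Q\le2^{cd}$.

*Step 1: reduction to Gaussian variables.* Answer an evaluation of $S$ by reading every unread $Y_B$ with $B\subseteq A\cup\{y\}$ and $A\in supp(S)$, smaller sets first. Then decode and apply (5). This reproduces the true answers. At the end, pad the reads to a closed family of exactly $M=2^{3d}$ sets.

The index of each read is determined by the earlier values. So the density of the sequence of values, at any point, is the density of $(Y_B)_{B\in\mathcal D}$ for the family $\mathcal D$ that this point determines. By Lemma 15(b), the sequence is within total variation $o(1)$ of $M$ independent standard Gaussians.

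We may therefore assume that all $Y_B$ are independent standard Gaussians, extending the procedure arbitrarily to impossible answers. Define
$$Z_S=\sum_A\hat h_S(A)\,Y_{A\cup\{y\}}.$$
Since $\sum_A|\hat h_S(A)|\le2^d$, the decoded value of $\sqrt m\,adv(S)$ is within $2^{2d+1}/\sqrt m=o(1)$ of $Z_S$.

*Step 2: distant evaluations reveal little.* For a large $S$, let $\tau(S)$ be the first $i$ with $|S_i\triangle S|<2\varepsilon N$, or $\infty$ if there is none. Let $Z_S^-$ be the part of $Z_S$ on coordinates read in evaluations $i<\tau(S)$.

For each such $i$, one of $S\setminus S_i$ and $S_i\setminus S$ is large. Every member of $supp(S)\cap supp(S_i)$ avoids both. By Theorem 9(i), there are at most $2^{(2-c_0)d}$ such members. By Theorem 9(ii), the squared coefficients in $Z_S^-$ sum to at most
$$\varepsilon+KQ2^{-c_0d}\le2\varepsilon .$$

Whether a coordinate enters $Z_S^-$ is decided before it is read. Hence $\mathbb Ee^{\lambda Z_S^-}\le e^{\varepsilon\lambda^2}$ for all $\lambda$, and $\Pr(Z_S^->2\sqrt{\varepsilon N})\le e^{-N}$. W.h.p., therefore, $Z_S^-\le2\sqrt{\varepsilon N}$ for all large $S$.

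*Step 3: nearby subsets are few.* Just before evaluation $i$ is answered, consider the at most $2^{H(2\varepsilon)N}$ sets within distance $2\varepsilon N$ of $S_i$. For each of them, the unread part of $Z_S$ is conditionally a centered Gaussian of variance at most 1. Over all $i$, these parts are all at most $\sqrt{2H(2\varepsilon)N}$, except with probability $Q(2/e)^{H(2\varepsilon)N}=o(1)$. The same union bound applies to $Z_S$ itself for the sets that are not large.

The returned subset has $\tau(S)<\infty$ if it is large. In either case, $Z_S\le(2\sqrt\varepsilon+\sqrt{2H(2\varepsilon)})\sqrt N$. ■

**Corollary 17** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Under Assumptions 1 and 2, if $d=\lceil C\log_2N\rceil$ and $n,m\ge2^{90d}$, then the subset $S$ returned by **SBE** satisfies w.h.p.*
$$\tfrac12-err(DT(S))\le\varepsilon\,\big(\tfrac12-err_{bst}\big).$$

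**Proof** **SBE** makes at most $N^2$ evaluations. Take $\alpha=1$ and $C=\max(2,\,2/c(\varepsilon,1))$. Combine Theorems 12 and 16, noting that $\sqrt{2\ln2}>1$. ■

The corollary allows the customary 70%/30% division of a training set of polynomial size. Finally, we show that the number of evaluations in Theorem 16 is optimal up to the constant in the exponent.

**Proposition 18** *Under Assumptions 1–3, if $m\ge2^{90d}$, some search procedure making $2^{5d}+1$ evaluations returns w.h.p. a subset with $adv(S)=(1+o(1))t^*$.*

**Proof** Let $S$ be uniformly random, and fix $x$. Trace the path of $x$ by scanning the features at each node in order of preference, asking whether each belongs to $S$ unless this is already known. The answers are independent fair coins, and $d$ positive answers complete the path. Except with probability $o(1)$, at most $3d$ questions are needed.

At most $2^{3d}2^d$ leaves arise in this way, over all $S$ and $x$. Their indicators span a space $V$ with $\dim V\le2^{4d}$ and $\mathbb E_S\operatorname{dist}(h_S,V)^2=o(1)$.

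Evaluate $Q=2^{5d}$ independent uniform subsets $S_1,\dots,S_Q$. Let $e_i$ be the Gram–Schmidt vectors of their classifiers, with $e_i=0$ for a dependent vector. Let $\rho_i$ be the expected squared distance of a fresh $h_S$ from the span of the first $i$ classifiers. With $\Pi_V$ denoting orthogonal projection,
$$\rho_Q\le\rho_{i-1}=\mathbb E\langle h_{S_i},e_i\rangle^2\le2\,\mathbb E\|\Pi_Ve_i\|^2+o(1).$$
Averaging over $i$ gives $\rho_Q\le2\dim V/Q+o(1)=o(1)$.

So w.h.p. there is a family $\mathcal S$ of at least $2^{N-1}$ subsets whose residuals $g_S$, after projection on the final span, have $\|g_S\|_2=o(1)$. This family does not depend on the search set. Each residual has at most $(Q+1)4^d$ nonzero Fourier coefficients, so $\|g_S\|_\infty\le2^{4d}$. Bernstein's inequality gives w.h.p., simultaneously over $\mathcal S$,
$$\frac1m\sum_iy_ig_S(x_i)=O\big(\|g_S\|_2\sqrt{N/m}+2^{4d}N/m\big)=o(t^*).$$

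The advantage of each projection is a known linear combination of the observed advantages. The procedure maximizes it over $\mathcal S$, then evaluates and returns the maximizer. Lemma 11 completes the proof. ■

## 7. Conclusions

For depth-bounded greedy trees built from binary noise, under the size conditions of Assumption 3, the lattice of feature subsets is worth $2^N$ independent trials to first order. The reason is that distant subsets yield uncorrelated trees. This fact determines the best estimated error, forces the best subset to be unstable, and fixes the signal strength that complete search needs. The underlying spectral property also keeps distant evaluations from revealing where the best subsets lie. For large enough trees and samples, this separates backward elimination from complete search.

The results are asymptotic, and we report no experiments. They do not cover correlated features or the fully grown trees used in most of Ruggieri's experiments, and they make no claim about the stability of **SBE**. The exponent 90 in Section 6 has not been optimized and is far from practical sample sizes. Whether the separation persists when $m$ is proportional to $N$ remains open.

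## Appendix A. Proof of Lemma 15

**Decoding.** Let $V_E$ count the search instances that equal $-1$ on every coordinate of $E$. Expanding the product $\chi_B$ gives
$$X_B=m+\sum_{\emptyset\ne E\subseteq B}(-2)^{|E|}V_E .$$
By induction, the values $X_E$ for $E\subsetneq B$ determine $X_B$ modulo $2^{|B|}$. Decode $X_B$ as the unique integer of that residue class in $(\sqrt m\,Y_B-2^{|B|},\sqrt m\,Y_B]$. This proves (a).

**The lattice.** For (b), let $v(w)=(\chi_B(w))_{B\in\mathcal D}$ and $X=\sum_iv(w_i)$. Then $X-m\mathbf 1$ lies in the lattice with basis
$$e_E=\big((-2)^{|E|}\,1[E\subseteq B]\big)_{B\in\mathcal D},\qquad E\in\mathcal D .$$
The basis is triangular. So the box $\prod_B[0,2^{|B|})$ is a fundamental domain, of volume $\Delta=\prod_B2^{|B|}$. If $w^E$ is the instance equal to $-1$ exactly on $E$, Möbius inversion gives
$$e_E=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}v(w^{E'}).\tag{6}$$
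Since $\mathcal D$ is closed, $2^{|E|}\le M+1$.

Let $\phi(z)=\mathbb Ee^{z\cdot v(w)}$ for $z\in\mathbb C^{\mathcal D}$. The vector $v(w)$ has mean zero and identity covariance. Hence, for small $\|z\|_1$,
$$\ln\phi(z)=\tfrac12\sum_Bz_B^2+O(\|z\|_1^3).\tag{7}$$

Fix a point $u$ of the shifted lattice with $\|u\|_\infty\le2M\sqrt m$. Put $\lambda=u/m$, so that $\|\lambda\|_1\le2M^2/\sqrt m\le2M^{-13}$. Fourier inversion gives
$$\Pr(X=u)=\frac{\Delta}{(2\pi)^M}\int_\Theta\phi(\lambda+i\theta)^me^{-(\lambda+i\theta)\cdot u}\,d\theta,\tag{8}$$
where $\Theta=\{\theta:|\theta\cdot e_E|\le\pi\text{ for all }E\}$ has volume $(2\pi)^M/\Delta$.

**Small frequencies.** Suppose that $|\theta\cdot e_E|\le M^{-4}$ for all $E$. Inverting $\theta\cdot e_E=(-2)^{|E|}\sum_{B\supseteq E}\theta_B$ gives $\|\theta\|_1\le M^{-2}$. By (7), the integrand in (8) is
$$e^{-\|u\|_2^2/2m}\exp\Big(-\frac m2\|\theta\|_2^2+O(m\|\theta\|_1^3)+o(1)\Big).$$

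The ball $\|\theta\|_2\le M/\sqrt m$ lies in this region, and on it the error term is $o(1)$. The second factor therefore integrates over the ball to $(1+o(1))(2\pi/m)^{M/2}$.

In the rest of the region, $\|\theta\|_1^3\le\|\theta\|_2^2/M$. So the second factor has modulus at most
$$2e^{-m\|\theta\|_2^2/4}\le2e^{-M^2/8}e^{-m\|\theta\|_2^2/8}.$$
Its integral is at most $2^{M+1}e^{-M^2/8}(2\pi/m)^{M/2}$, which is negligible.

**Large frequencies.** Let $l=M^{12}$, and let $X^{(j)}$ be the sum of the first $j$ vectors $v(w_i)$. The variable $X^{(l)}$ takes at most $(l+1)^M$ values, and the instances are i.i.d. So the mutual information between $w_l$ and $X^{(l)}$ is at most $\zeta^2:=M\ln(l+1)/l$.

This mutual information is the average over $w$ of the Kullback–Leibler divergence of $X^{(l-1)}+v(w)$ from $X^{(l)}$. The divergence is the same for every $w$, as one sees by multiplying all instances coordinatewise by a fixed sign vector. By Pinsker's inequality, translating $X^{(l-1)}$ by any $v(w)-v(w')$ changes its law by at most $2\zeta$ in total variation. By (6), translating it by $e_E$ changes its law by at most $(M+1)\zeta$. Taking characteristic functions,
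$$|\phi(i\theta)|^{l-1}\,|1-e^{i\theta\cdot e_E}|\le2(M+1)\zeta=o(M^{-4}).$$

If $M^{-4}<|\theta\cdot e_E|\le\pi$ for some $E$, it follows that $|\phi(i\theta)|\le1-1/(2l)$. Therefore
$$|\phi(\lambda+i\theta)|\le|\phi(i\theta)|+2\|\lambda\|_1\le1-\frac1{4l}.$$
These frequencies contribute at most $e^{-m/(4l)}e^{-\|u\|_2^2/m}$ to (8). This is negligible, because $m/l\ge m^{3/5}$ is much larger than $M\ln m$.

**The density.** We have shown that
$$\Pr(X=u)=(1+o(1))\,\Delta\,(2\pi m)^{-M/2}e^{-\|u\|_2^2/2m}.$$
Adding $U$ spreads this probability uniformly over a box of volume $\Delta$. Across the box, the exponent changes by $O(M^3/\sqrt m)=o(1)$. These boxes cover $[-M\sqrt m,M\sqrt m]^{\mathcal D}$. Rescaling by $\sqrt m$ proves (b). ■
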